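# Matching Bounds on the Benefit of Supplementary Tasks in Safe Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The frequentist guarantee of Lübsen and Eichler keeps multi-task Bayesian optimization safe whatever the relation between the tasks. We determine, up to logarithmic factors, how many evaluations of the primary task can be saved under such a guarantee. For a Matérn kernel of smoothness $\nu$ in $d$ dimensions, accuracy $\epsilon$ costs $\epsilon^{-2-d/\nu}$ evaluations without a simulator. With an exact simulator, algorithms that certify their inputs still need $\epsilon^{-2-1/\nu-2(d-1)/(2\nu+d)}$ evaluations, and this many suffice. The exponent stays below $4+1/\nu$ in every dimension. We obtain matching bounds for every degree of mismatch between the tasks and, in the worst case, for arbitrary models of their relation. If the optimum is reachable with a small clearance, we also determine the optimal rate among all safe algorithms, which can be strictly better.

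---

Controller tuning by Bayesian optimization (BO) is limited by the number of experiments that a plant allows, and by the requirement that none of them is harmful. Safe BO meets this requirement by evaluating only inputs at which an upper confidence bound lies below a threshold [1]. Simulators are cheap and harmless, so it is natural to add them as supplementary tasks [2].

Lübsen and Eichler [3] showed that this can be done safely when the correlation between the tasks is unknown. Their frequentist bound needs only bounds on reproducing kernel Hilbert space (RKHS) norms, and it admits any correlation matrix for inference. They explain the savings in their experiments, which use the Bayesian counterpart, by the simulator steering the growth of the safe region. They do not bound the possible savings.

Related work leaves this question open. The noise term of the confidence bound is studied in [4], [5], but it does not involve the quality of the simulator. The multi-task intervals of [6] require a bound on the deviation between tasks. The methods of [6], [7] that adapt to unreliable tasks have no safety constraint. The closest algorithmic idea is GoOSE [8], where an unsafe planner proposes inputs and a safe routine verifies them. We adopt this division of labor. The worst-case bound of GoOSE, however, is that of exploring the whole reachable region. The closest lower bound is the single-task rate $\epsilon^{-2-d/\nu}$ of [9]. It hides a narrow minimum and therefore says nothing once a simulator reveals that minimum.

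We contribute the following.

1. We construct a problem on which every safe algorithm needs polynomially many distinct steps toward the optimum, even though the simulator equals the plant.
2. We give an algorithm that uses any model of the relation between the tasks and remains safe if the model is wrong. It is optimal among certifying algorithms, a class that contains the confidence bounds of [3] after adding one to the square root of their scaling factor.
3. Under a clearance condition, we find the optimal rate among all safe algorithms for every failure probability up to $1/8$.

## I. Fundamentals

The domain is $\mathcal X=[0,1]^d$, and distances refer to the maximum norm. Evaluations of the primary task $f_1$ carry independent $\mathcal N(0,\sigma_n^2)$ noise. An input is safe if $f_1(x)\le T$.

The accuracy $\epsilon\le\sigma_n$ is below a small constant, the failure probability satisfies $\delta\le1/8$, and $\Lambda=\ln(1/\epsilon)$. Constants $c,C>0$ depend only on $d$, the kernel and the number $\alpha$ fixed below. The symbols $\lesssim,\gtrsim,\approx$ hide factors $C\Lambda^C$.

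### A. Matérn Kernels

Let $k$ be a Matérn kernel of smoothness $\nu>0$ with $k(x,x)=1$ and RKHS norm $\|\cdot\|$. Put
$$s=\nu+d/2,\qquad w=\epsilon^{1/\nu}.$$
The RKHS is the Sobolev space $H^s(\mathcal X)$ with an equivalent norm, and its members extend to $H^s(\mathbb R^d)$ with comparable norm [10, Ch. 10]. Its unit ball is equicontinuous and uniformly bounded by one. Let $\mathcal P$ be the polynomials of degree less than $\lceil s\rceil$, and let $D=\dim\mathcal P$. We use three standard facts.

*Approximation.* By the Bramble–Hilbert lemma [11] and the Sobolev embedding, a cube $Q$ of side $\ell$ satisfies
$$\inf_{p\in\mathcal P}\sup_Q|g-p|\le C\ell^{\nu}|g|_{s,Q}, \tag{1}$$
where $|\cdot|_{s,Q}$ is the Sobolev–Slobodeckij seminorm. On a segment of length $\ell$, the same holds with the one-dimensional seminorm and the exponent $s-1/2$. Over non-overlapping cubes, $\sum_Q|g|_{s,Q}^2\le C\|g\|^2$.

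*Cutoffs.* Let $S^t$ be the closed $t$-neighborhood of a bounded set $S$, where $t\le1$. Mollifying the indicator of $S^{t/2}$ gives a function $\chi_{S,t}$ with values in $[0,1]$ that equals one on $S$ and vanishes at distance $t$ or more from $S$. Its derivatives of order $j\le\lceil s\rceil$ are at most $Ct^{-j}$. Interpolation between $L^2$ and $H^{\lceil s\rceil}$ yields
$$\|\chi_{S,t}\|\le Ct^{-s}\operatorname{vol}(S^t)^{1/2}. \tag{2}$$

*Short paths.* Consider a subset of a closed cube of side $\ell$ defined by two non-strict polynomial inequalities of degree at most $2\lceil s\rceil$. It has at most $C$ connected components. Any two points of one component are joined within it by a path of length at most $C\ell$ [12, Ch. 4].

### B. Multi-Task Models

**Assumption 1.** The tasks satisfy $\|f_i\|\le1$ for $i=1,\dots,u$. A safe input $x_0$ is given, and the constant function $T$ has norm at most $1/2$. The supplementary tasks $f_2,\dots,f_u$ are known exactly and at no cost.

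The norm bounds are the frequentist assumption of [3], in the form used there with the identity as reference matrix. The lower bounds below also hold if the supplementary tasks are only observed with noise. Whatever these tasks are, $f_1$ may be any member of
$$\mathcal F=\{g:\|g\|\le1,\ g(x_0)\le T\}.$$

A *model* is any set $\mathcal A\subseteq\mathcal F$ computed from the supplementary tasks. It is a guess about $f_1$ and may be wrong. The main example is the counterpart of intrinsic co-regionalization,
$$\mathcal A_\kappa=\{g\in\mathcal F:\ \min_{e\in E}\|g-e\|\le\kappa\},\qquad E=\operatorname{span}(f_2,\dots,f_u),$$
with $0\le\kappa\le1$. If $\rho$ is the cosine of the RKHS angle between $f_1$ and $E$, then $f_1\in\mathcal A_\kappa$ for $\kappa=\sqrt{1-\rho^2}$. A second example is the *library* $\{f_2,\dots,f_u\}\cap\mathcal F$, which expresses that one of the simulators is exact.

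We measure models by a maximum-norm variant of the eluder dimension [13]. Fix $0<\alpha\le1/(300D^{3/2})$ and put $\eta=\alpha\epsilon$ and $\theta=15D\eta$. Then
$$\sqrt D\,\theta+2\eta<\epsilon/16. \tag{3}$$

**Definition 2.** The *dimension* of $\mathcal A$ is the greatest length of a sequence $(x_i,g_i)\in\mathcal X\times\mathcal A$ such that, for some $f\in\mathcal A$,
$$|g_i-f|(x_i)\ge\epsilon/16\quad\text{and}\quad|g_i-f|(x_j)\le2\eta\ \text{ for all }j<i.$$

The functions $f,g_1,g_2,\dots$ are distinct, so the dimension of a nonempty finite model is less than its cardinality.

**Lemma 3.** Every model has dimension at most $C\Lambda\epsilon^{-d/\nu}$. If $\alpha\le1/(224(D+u))$, then $\mathcal A_\kappa$ has dimension at most $C\Lambda(1+(\kappa/\epsilon)^{d/\nu})$.

*Proof.* A difference of two members of $\mathcal A_\kappa$ has the form $e+v$ with $e\in E$ and $\|v\|\le2\kappa$. By (1), we can divide $\mathcal X$ into at most $C(1+(\kappa/\epsilon)^{d/\nu})$ cubes on which every such $v$ is within $2\eta$ of $\mathcal P$. Apply Lemma 13 from the appendix, with the space $\mathcal P+E$, to the points in each cube. The first claim is the case $E=\{0\}$, $\kappa=1$, for which (3) suffices. ∎

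## II. Safe Bayesian Optimization

We first distinguish two classes of algorithms. Upper bounds follow in Section II-B and lower bounds in Section II-C. Each begins with a single-task lemma and then turns to multiple tasks.

### A. Safe vs Certifying

**Definition 4.** A possibly randomized algorithm is *safe* if, for every $f_1\in\mathcal F$, all its inputs $x_t$ satisfy $f_1(x_t)\le T$ with probability at least $1-\delta$. It is *certifying* if, with the same probability, each input satisfies $g(x_t)\le T$ for all $g\in\mathcal F$ with
$$\sum_{i<t}(g(x_i)-f_1(x_i))^2\le\sigma_n^2. \tag{4}$$

A certifying algorithm thus also protects the functions that its data cannot reliably distinguish from $f_1$.

To relate this to [3], let $\mu[\mathbf v]$ and $\sigma$ be the posterior mean and standard deviation of the primary task for a data vector $\mathbf v$ and a correlation matrix $\Sigma'$. Put $\lambda=\|\Sigma'^{-1}\|_2^{1/2}$, and let $\mathbf y$ and $\boldsymbol\zeta$ be the observations and their noise.

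**Lemma 5.** Suppose that $|\mu[\boldsymbol\zeta]|\le\beta_0^{1/2}\sigma$ at all inputs and iterations with probability at least $1-\delta$. An algorithm is certifying if it evaluates only $x_0$ and inputs with
$$\mu[\mathbf y]+(\lambda\sqrt u+\beta_0^{1/2}+1)\,\sigma\le T.$$

*Proof.* Let $g\in\mathcal F$ satisfy (4). The multi-task norm of $(g,f_2,\dots,f_u)$ is at most $\lambda\sqrt u$. Write $\mathbf y=\mathbf g+\boldsymbol\zeta+\mathbf v$, where $\mathbf g$ contains its values at the data points and $\|\mathbf v\|_2\le\sigma_n$. The two deterministic estimates in the appendix of [3] give $|g-\mu[\mathbf g]|\le\lambda\sqrt u\,\sigma$ and $|\mu[\mathbf v]|\le\sigma\|\mathbf v\|_2/\sigma_n$. The claim follows because $\mu$ is linear. ∎

For a *clearance* $r\ge0$, let $R_r$ be the connected component containing $x_0$ of
$$\{x\in\mathcal X:\ f_1\le T-\epsilon\text{ on }\{x\}^r\cap\mathcal X\}.$$
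An algorithm *solves* $\mathcal A$ in $N$ evaluations if the following holds for every $f_1\in\mathcal A$ with $R_r\ne\emptyset$: with probability at least $3/4$, one of its first $N$ inputs satisfies $f_1(x_t)\le\min_{R_r}f_1+\epsilon$. The goal is hardest for $r=0$. Speed is required only on $\mathcal A$, whereas safety is required on all of $\mathcal F$.

For a bound $K$ on the dimension, the rates are expressed by
$$
\begin{gathered}
m=\frac{\sigma_n^2\ln(1/\delta)}{\epsilon^2},\qquad n_0=\epsilon^{-d/s},\qquad n_1=\epsilon^{-d/\nu},\\
n=\min\{n_1,\max\{K,n_0\}\},\qquad J=\Big(\frac{n_1}{n}\Big)^{1/d},\qquad J_\delta=\Big(\frac{J^{2\nu}}{\delta}\Big)^{\frac1{2s-1}}.
\end{gathered}
\tag{5}
$$
In the proofs, $n$ is the number of places to visit, $J$ or $J_\delta$ is the number of steps between them, and $m$ is the number of evaluations per step.

### B. Upper Bounds

*Single-Task.* The $j$-th *probe* evaluates one input $\lceil8\sigma_n^2\eta^{-2}\ln(8j^2/\delta)\rceil$ times and records the average. By the Gaussian tail bound, all averages are within $\eta/2$ of $f_1$ with probability at least $1-\delta/2$. We work on this event. As long as the number of probes is polynomial in $1/\epsilon$, each costs $\lesssim m$ evaluations.

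Given a class $\mathcal G\subseteq\mathcal F$, let $U$ and $L$ be the pointwise supremum and infimum of those members that are within $\eta$ of all recorded averages. Both are continuous. An input is *certified* if $U(x)\le T$. The input $x_0$ is certified from the start, and certified inputs stay certified. Our algorithms probe only certified inputs, so they are safe whenever $f_1\in\mathcal G$. They stop if a required choice does not exist or their budget is used up.

To *walk* along a path means to probe certified points of it with $U-L\ge\theta$ until none is left. A set is *flat* if every member of $\mathcal G$ is within $\eta$ of $\mathcal P$ on it. By (1), cubes of side $cw$ are flat.

**Lemma 6.** Let $f_1\in\mathcal G$. A walk along a path that starts at a certified input and is covered by $j$ flat sets takes at most $C\Lambda j$ probes. Afterwards, either its endpoint is certified, or the walk is *blocked*: the path contains a point $x'$ with $U(x')=T$ and $f_1(x')>T-\theta$.

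*Proof.* Before each probe, two remaining members of $\mathcal G$ differ by at least $14D\eta$ at the new input and by at most $2\eta$ at all earlier ones. Lemma 13 bounds the number of probes in each flat set. If $U>T$ at the endpoint, continuity gives a point with $U(x')=T$. Since the walk has ended, $f_1(x')\ge L(x')>T-\theta$. ∎

*Multi-Task.* The model will only decide where to walk. Let $\mathcal A'$ denote its members that are within $\eta$ of all averages recorded so far. Let $b$ be the power of two with $n^{-1/d}/4<b\le n^{-1/d}/2$.

The main difficulty is that $R_0$ is unknown and may be thin and winding. We explore it with local polynomials and refine the cubes on which they fail.

**Proposition 7.** For $r=0$, every model of dimension at most $K$ is solved by a certifying algorithm in $\lesssim mnJ$ evaluations.

*Proof.* Take $\mathcal G=\mathcal F$. A function satisfying (4) is within $\eta/2$ of $f_1$ at every completed probe, so it lies below $U$. The algorithm is therefore certifying for all $f_1\in\mathcal F$. From now on, let $f_1\in\mathcal A$, so that $f_1\in\mathcal A'$.

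*State.* We maintain a partition into closed dyadic cubes, initially of side $b$. Each cube $Q$ carries a compact convex set $P_Q\subset\mathcal P$, initially $\{p:\sup_Q|p|\le2\}$, and a member $p_Q\in P_Q$. Put
$$W_Q(x)=\max_{p,p'\in P_Q}(p-p')(x).$$
This is a seminorm of the vector of monomials at $x$. By John's ellipsoid theorem, there is a polynomial $\pi_Q$ of degree less than $2\lceil s\rceil$ with $W_Q^2\le\pi_Q\le DW_Q^2$. The *pieces* of $Q$ are the connected components of
$$\{x\in Q:\ p_Q(x)\le T-\epsilon/2,\ \pi_Q(x)\le D\theta^2\}. \tag{6}$$
These objects are recomputed only when $P_Q$ changes. A piece is *entered* if it contains a certified input. Let $A$ be the union of $\{x_0\}$ and the entered pieces.

*Rounds.* A point $x\in A$ is a *target* if one of the following holds for a current cube $Q\ni x$:

- (a) $W_Q(x)\ge\theta$;
- (b) $W_Q(x)<\theta$, and $|g-p_Q|(x)\ge\epsilon/4$ for some $g\in\mathcal A'$;
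- (c) $x$ lies in a piece of $Q$ that is not entered.

While a target exists, walk to it from a certified input within one piece, along a path of length at most $Cb$. No walk is needed for $x_0$. If the walk is blocked, split the cube of that piece into its $2^d$ children and end the round.

Otherwise, probe $x$ and let $y$ be the average. In case (a), add the constraint $|p(x)-y|\le2\eta$ to $P_Q$, and split $Q$ if $P_Q$ becomes empty. In case (b), split $Q$ if $|y-p_Q(x)|\ge\epsilon/8$.

*Number of splits.* Call a cube *good* if $f_1$ is within $\eta$ of some $p^*\in\mathcal P$ on it. Such a $p^*$ never leaves $P_Q$. By (3), $f_1\le T-\epsilon/4$ on the pieces of a good cube, so walks in them are not blocked. In case (b), a good cube satisfies $|y-p_Q(x)|\le\theta+2\eta<\epsilon/8$. Hence good cubes are never split.

The other cubes are counted as in Birman and Solomjak [14]. By (1), their number over all dyadic levels is at most
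$$\sum_{j\ge0}\min\{2^{jd},\,C\eta^{-2}2^{-2j\nu}\}\le Cn_0 .$$
Thus at most $Cn$ cubes ever occur.

*Number of rounds.* Every blocked round causes a split. Among the other rounds, case (a) occurs at most $C\Lambda$ times per cube, by Lemma 13 applied to differences of members of $P_Q$. Consequently at most $C\Lambda n$ pieces ever occur, and this bounds case (c).

If case (b) causes no split, then $|g(x)-y|>\epsilon/8$, so $|g-f_1|(x)\ge\epsilon/16$. All later members of $\mathcal A'$ are within $2\eta$ of $f_1$ at $x$. These rounds form a sequence as in Definition 2. By Lemma 3, their number is at most $\min\{K,C\Lambda n_1\}\le C\Lambda n$.

Each path is covered by $C(1+b/w)\le CJ$ flat cubes. In total, at most $C\Lambda^2nJ$ probes are made.

*Accuracy.* Suppose no target is left, and let $x\in A\cap R_0$. For every current $Q\ni x$, the failure of (a) and (b) gives $\pi_Q(x)<D\theta^2$ and $p_Q(x)<f_1(x)+\epsilon/4\le T-3\epsilon/4$. Hence a convex neighborhood of $x$ in $Q$ lies in one piece. This piece is entered, because (c) fails.

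Thus $A\cap R_0$ is open in $R_0$. It is also closed and contains $x_0$. Therefore the entered pieces cover $R_0$.

On each entered piece, $|f_1-p_Q|<\epsilon/4$. Walk to a point that minimizes $p_Q$ over all entered pieces, and probe it. This walk is not blocked, and the value of $f_1$ there is at most $\min_{R_0}f_1+\epsilon/2$. ∎

A safe algorithm can take longer steps than a certifying one, because a Sobolev function is smoother on a random line than on the worst line. We route through random intermediate points, an idea from oblivious routing [15].

**Proposition 8.** For $r=\epsilon^{1/s}$, every model of dimension at most $K$ is solved by a safe algorithm in $\lesssim mn\min\{J,J_\delta\}$ evaluations.

*Proof.* By Proposition 7, we may assume $J_\delta<J$.

*Roads.* Consider the dyadic cubes with sides from $b$, the *top level*, down to the first side that is at most $w$. There are at most $C\Lambda$ levels. Draw independent uniform points $z_Q\in Q$.

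Join $z_Q$ to the point of its parent or, at the top level, to the points of all touching cubes. Each such *road* changes one coordinate at a time, in a fixed order. A point $x$ of a top cube $Q$ is joined to $z_Q$ by a *route* inside $Q$, which follows the roads down to a smallest cube containing $x$ and ends with a straight segment.

Let $F\in H^s(\mathbb R^d)$ extend $f_1$. For a cube $Q$ of side $\ell$, the $i$-th segment $I$ of one of its roads lies in the concentric cube of side $3\ell$. Write that cube as $I_Q\times B_Q$, with $I_Q$ in direction $i$. The other $d-1$ coordinates of $I$ have density at most $\ell^{1-d}$. Hence
$$\mathbb E\big[\ell^{d-1}|f_1|_{s,I}^2\big]\le\int_{B_Q}|F(\cdot,z)|_{s,I_Q}^2\,dz.$$
The enlarged cubes of one level have bounded overlap. By Plancherel's theorem, the sum over a level is at most $C\int|\omega_i|^{2s}|\hat F(\omega)|^2d\omega\le C$. Markov's inequality shows that, with probability at least $1-\delta/2$, all road segments satisfy
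$$|f_1|_{s,I}^2\le C\Lambda/(\delta\ell^{d-1}). \tag{7}$$

Let $\mathcal G$ consist of the members of $\mathcal F$ that satisfy (7). The algorithm is then safe for every $f_1\in\mathcal F$. By the one-dimensional form of (1), subsegments of length $c(\delta\epsilon^2\ell^{d-1}/\Lambda)^{1/(2s-1)}$ are flat. Each road is therefore covered by at most
$$C+C\big(\Lambda(\ell/w)^{2\nu}/\delta\big)^{1/(2s-1)}\lesssim J_\delta$$
flat sets. Thus any road or route costs $\lesssim J_\delta$ probes.

*Search.* Let $f_1\in\mathcal A\cap\mathcal G$. Walk the route of $x_0$ backwards. Then walk each top-level road once one of its ends is certified.

The top cubes meeting $R_r$ form a connected graph under touching. Since $2b\le r$, we have $f_1\le T-\epsilon$ on these cubes and on the roads between them. All their points $z_Q$ therefore become certified.

Now consider the triples $(g,Q,x)$ such that $g\in\mathcal A'$, $Q$ is a top cube with $z_Q$ certified, $g\le T-\epsilon$ on $Q$, and $x\in Q$. Choose one whose value $g(x)$ is within $\eta$ of the infimum, and walk the route to $x$. If the walk is blocked at $x'$, probe $x'$ and repeat. Otherwise probe $x$, stop if the average is at most $g(x)+\epsilon/4$, and repeat if it is not.

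Every repetition follows a probe with $|g-f_1|\ge\epsilon/16$. As before, there are at most $C\Lambda n$ of them. The function $f_1$ and its minimizer over $R_r$ always give an eligible triple. Hence the last input satisfies $f_1(x)\le\min_{R_r}f_1+\epsilon/4+2\eta$. ∎

### C. Lower Bounds

*Single-Task.* A *cell* is an open cube of side $a$ in $\mathcal X$. Its *core* is the closed concentric cube of side $a/2$. The next lemma gives the cost of reaching a core.

**Lemma 9.** Let $f_1\in\mathcal F$ satisfy $\|f_1\|\le3/4$ and $f_1\ge T-3\epsilon$. Consider a cell that does not contain $x_0$ and for which $H=a/w$ exceeds a large constant. Suppose a safe algorithm evaluates in the core within $N$ steps with probability at least $1/2$. Then the expected number of its first $N$ inputs that lie in the cell is
$$\gtrsim m\min\{H,(H^{2\nu}/\delta)^{1/(2s-1)}\}.$$
For a certifying algorithm, it is $\gtrsim mH$.

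*Proof.* See Appendix A. ∎

*Multi-Task.* It remains to force visits to many cores despite the information in the supplementary tasks.

**Proposition 10.** Let $r\le\epsilon^{1/s}$ and $K\ge0$. There are an input $x_0$, a function $f\in\mathcal F$ and a model $\mathcal A$ with the following properties.

- The model has at most $\max\{1,K\}$ members, all within RKHS distance $\epsilon K^{\nu/d}$ of $f$.
- A safe algorithm needs $\gtrsim mn\min\{J,J_\delta\}$ evaluations to solve it.
- A certifying algorithm needs $\gtrsim mnJ$ evaluations to solve it.

*Proof.* For a large constant $C_0$, choose $a\in[C_0n^{-1/d},2C_0n^{-1/d}]$ such that $1/a$ is an integer. Divide $\mathcal X$ into $M=a^{-d}$ cells. Order their centers $c_1,\dots,c_M$ back and forth, row by row, so that consecutive cells share a face. Put $x_0=c_1$.

Suppose an algorithm solves $\mathcal A$ in $N$ evaluations. We show that, under $f_1=f$, it reaches each core with $1<i<M$ within $N$ steps with probability at least $1/2$. Since $a/w\ge C_0J$ and $M-2\ge cn$, summing Lemma 9 over these cells then proves both bounds.

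*Case $K\le n_0$.* Let $\Gamma$ be the polygonal path through $c_1,\dots,c_M$. Put $\mathcal A=\{f\}$ with
$$f=T+\epsilon-2\epsilon\,\chi_{\Gamma^{a/16},\,a/16}-2\epsilon\,\chi_{\{c_M\},\,a/16}.$$
Here $a\ge C_0\epsilon^{1/s}$. By (2), $\epsilon$ times any cutoff used in this case has norm at most $CC_0^{-s}$. Hence $\|f\|\le3/4$.

All safe inputs lie in the corridor $\Gamma^{a/8}$. Since $r\le a/16$, we have $\Gamma\subseteq R_r$, and $f(c_M)=T-3\epsilon$. Success therefore requires an input within $a/16$ of $c_M$.

Fix $1<i<M$ and cut $\Gamma$ at $c_i$. Let $B$ and $B'$ be the $a/8$-neighborhoods of the earlier and the later part, each with the $i$-th core removed. We claim that their distance is at least $a/8$.

Edges of $\Gamma$ without a common vertex have distance at least $a$. For the two edges at $c_i$, let $v$ be the unit vector from $c_i$ toward $c_{i-1}$. Points outside the core and near the earlier edge satisfy $\langle x-c_i,v\rangle>a/4$. Points near the later edge satisfy $\langle x-c_i,v\rangle\le a/8$. This proves the claim.

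Consequently, $g=f+4\epsilon\chi_{B',a/8}$ belongs to $\mathcal F$, equals $f$ on $B$, and exceeds $T$ on $B'$. Consider the event that the first input outside $B$ lies in $B'$. With the supplementary tasks held fixed, it has the same probability under $f$ and $g$. By safety under $g$, this probability is at most $\delta$.

Every safe and successful run that avoids the core lies in this event. The core is therefore reached with probability at least $3/4-2\delta\ge1/2$.

*Case $K>n_0$.* Now $M\le n\le K$. We hide a minimum as in [9]. Put $f=T-\epsilon$, and let $\mathcal A$ consist of
$$f^{(i)}=f-2\epsilon\chi_{\{c_i\},a/4},\qquad i=1,\dots,M.$$
By (2), $\|f^{(i)}-f\|\le C\epsilon a^{-\nu}\le\frac14\epsilon n^{\nu/d}\le\frac14$. Under $f^{(i)}$ we have $R_r=\mathcal X$, and success requires an input in the $i$-th core. Until such an input is chosen, the observations have the same law under $f$ and $f^{(i)}$. Thus the core is also reached under $f$ with probability at least $3/4$. ∎

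The upper and lower bounds combine to the main result.

**Theorem 11.** Under Assumption 1, let $N$ be the least number of evaluations in which every model of dimension at most $K$ can be solved, from every $x_0$. With the quantities in (5), the following hold.

**(i)** Among certifying algorithms, for every $0\le r\le\epsilon^{1/s}$,
$$N\approx mnJ=m\,n^{1-1/d}\,n_1^{1/d}.$$

**(ii)** Among all safe algorithms, for $r=\epsilon^{1/s}$,
$$N\approx mn\min\{J,J_\delta\}.$$
If $\delta\le J^{1-d}$, this also holds for $r=0$ and agrees with (i).

*Proof.* Combine Propositions 7, 8 and 10. The model in Proposition 10 has dimension at most $K$ because of its cardinality. The condition $\delta\le J^{1-d}$ is equivalent to $J_\delta\ge J$. ∎

**Corollary 12.** Let $u\ge2$. In the worst case over the supplementary tasks and $x_0$, the rates of Theorem 11 hold

- for $\mathcal A_\kappa$, with $K=(\kappa/\epsilon)^{d/\nu}$ and constants that may depend on $u$;
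- for the library, with $K=u-1$ and constants independent of $u$.

The upper bounds for $\mathcal A_\kappa$ are attained without knowledge of $\kappa$.

*Proof.* The upper bounds follow from Lemma 3 and the cardinality bound. For the lower bounds, use Proposition 10. In the first case take $f_2=\dots=f_u=f$, so that $\mathcal A\subseteq\mathcal A_\kappa$. In the second, take the members of $\mathcal A$ as supplementary tasks.

If $\kappa$ is unknown, run the algorithm for the values $\min\{1,2^i\epsilon\}$, $i\ge0$, in increasing order. There are at most $C\Lambda$ such values. Give each run failure probability $\delta/(C\Lambda)$ and stop it at its budget. The first run whose value is at least $\kappa$ succeeds with high probability. The rates are nondecreasing in $K$, so the earlier runs add only a logarithmic factor. ∎

### Practical Considerations

If $f_1\in\mathcal A$ were guaranteed, $K+1$ probes would suffice. Take $\mathcal G=\mathcal A$ and probe certified inputs with $U-L\ge\epsilon/4$. By Definition 2, this ends after at most $K$ probes. The argument of Lemma 6 shows that $R_0$ is then certified, so the minimizer of $U$ meets the goal.

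Without that guarantee, and for $n_0\le K\le n_1$, a certifying algorithm needs about $K^{1-1/d}n_1^{1/d}$ probes in the worst case. This is a weighted geometric mean of $K$ and the single-task count $n_1$.

For $\mathcal A_\kappa$, the single-task cost is multiplied by $\kappa^{(d-1)/\nu}$, up to logarithms, until $\kappa$ reaches $\epsilon^{d/(2\nu+d)}$. Improving the simulator beyond this point brings no further worst-case gain. For $d=1$, or for fixed $\kappa>0$, no safe algorithm improves the exponent of $1/\epsilon$.

## III. Evaluation of the Rates

The table lists the optimal exponent of $1/\epsilon$ for fixed $\delta$ and $r=\epsilon^{1/s}$. The last column uses $\nu=5/2$ and $d=10$, the dimension of the laser benchmark in [3].

| Supplementary task | Algorithms | Exponent | Value |
|---|---|---|---|
| None, or fixed $\kappa>0$ | Safe or certifying | $2+\frac d\nu$ | $6$ |
| Exact copy of $f_1$ | Certifying | $2+\frac1\nu+\frac{2(d-1)}{2\nu+d}$ | $3.6$ |
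| Exact copy of $f_1$ | Safe | $2+\frac{2d}{2\nu+d-1}$ | $24/7$ |

The last two exponents remain bounded as $d$ grows. For every $d\ge2$, the third is strictly smaller than the second. Hence no choice of correlation matrix or noise term makes the confidence bounds of Lemma 5 optimal among all safe algorithms.

## IV. Conclusion and Outlook

Under frequentist norm bounds, the optimal rates are attained by using the supplementary tasks only to choose paths and by verifying these paths with primary data. An accurate simulator then removes the unbounded growth of the exponent with the dimension. The corridor example shows that the remaining cost cannot be avoided.

The results count evaluations only. The algorithms are not designed for computational efficiency, and the constants may grow quickly with $d$. For $r=0$ and $\delta>J^{1-d}$, the optimal cost among all safe algorithms remains open between $mnJ_\delta$ and $mnJ$. The squared exponential kernel and the Bayesian guarantee of [3] are not covered.

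## Appendix

### A. Proof of Lemma 9

Let $z$ be the center of the cell, and put
$$h_1=(w^{2\nu}a^{d-1})^{\frac1{2s-1}},\qquad h=C_3\max\{w,\ \delta^{\frac1{2s-1}}h_1\},$$
where $C_3$ is a large constant. Then $a/h=C_3^{-1}\min\{H,(H^{2\nu}/\delta)^{1/(2s-1)}\}$, which is at least four for large $H$.

For $j=1,\dots,\lfloor a/(4h)\rfloor$, define the *depth* of $x$ as $a/4+jh-\|x-z\|_\infty$. Let $Z_j$ be the shell of points with depth in $(0,h)$, and let $I_j$ be the cube of points with depth at least $h$. The shells are disjoint and lie in the cell, and each $I_j$ contains the core. It suffices to show that each shell receives $\gtrsim m$ evaluations in expectation. Fix $j$.

*Alternatives.* For $t=h,2h,4h,\dots$, consider the layer of points with depth in $[t,2t]$. If it is nonempty, it consists of at most $C(a/t)^{d-1}$ parts of diameter at most $t$. By (2), a union $S$ of $q$ parts satisfies
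$$\epsilon\|\chi_{S,t/2}\|\le C\sqrt q\,(w/t)^\nu .$$

For a whole layer, this is at most $C(h_1/t)^{s-1/2}$. Add the cutoffs of all layers with $t\ge C_1h_1$ into one function $\chi$. For large $C_1$, the geometric series gives $\epsilon\|\chi\|\le1/16$.

Divide each remaining layer into groups of at most $\lfloor c(t/w)^{2\nu}\rfloor$ parts, so that the cutoff of each group satisfies the same bound. The group size is at least one, because $t\ge C_3w$. Such a layer needs at most $C(h_1/t)^{2s-1}$ groups.

We have obtained nonnegative functions $\chi_1,\dots,\chi_G$ with
$$G\le1+C_2(h_1/h)^{2s-1},$$
where $C_2$ does not depend on $C_3$. For large $C_3$, it follows that $G\delta\le\delta+1/100<1/7$. Since $h\ge w$, we also have $\ln(3G)\le C\Lambda$.

Each $\chi_i$ vanishes outside $Z_j\cup I_j$. It is at most one on $Z_j$, where only the layer $t=h$ contributes. At every point of $I_j$, some $\chi_i$ is at least one. Thus $g_i=f_1+4\epsilon\chi_i$ belongs to $\mathcal F$, and every point of $I_j$ is unsafe for some $g_i$.

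*Change of measure.* Let $v>0$ and $m'=v\sigma_n^2/(16\epsilon^2)$. Let $E_i$ be the event that the first input in $I_j$ occurs within $N$ steps, is preceded by at most $m'$ inputs in $Z_j$, and is unsafe for $g_i$. Safety gives $\mathbb P_{g_i}(E_i)\le\delta$.

Consider the evaluations in $Z_j$ that occur within $N$ steps and before the first input in $I_j$, and keep at most the first $\lfloor m'\rfloor$ of them. Let $Y$ be the product of their likelihood ratios of $f_1$ to $g_i$. Then $\mathbb P_{f_1}(E_i)=\mathbb E_{g_i}[Y1_{E_i}]$.

For $\tau>1$, each factor has conditional $\tau$-th moment at most $\exp(8\tau(\tau-1)\epsilon^2/\sigma_n^2)$. Hence $\mathbb E_{g_i}Y^\tau\le e^{\tau(\tau-1)v/2}$, and Hölder's inequality gives
$$\mathbb P_{f_1}(E_i)\le\delta^{1-1/\tau}e^{(\tau-1)v/2}.$$

Put $\xi=\ln(1/\delta)$ and $\xi'=\ln(3G)$, so that $\xi-\xi'\ge\ln(7/3)>1/2$. Choose $\tau=2\xi/(\xi-\xi')$ and $v=(\xi-\xi')/\tau$. The last bound is then at most $e^{-\xi'}=1/(3G)$.

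The cube $I_j$ is reached with probability at least $1/2$. Therefore $Z_j$ receives more than $m'$ evaluations with probability at least $1/2-1/3=1/6$. Finally,
$$v=\frac{(\xi-\xi')^2}{2\xi}\ge\frac{\xi}{2(1+2\xi')^2}\ge\frac{c\,\xi}{\Lambda^2},$$
so $m'\gtrsim m$. This proves the first claim.

*Certifying algorithms.* If $\delta\le H^{1-d}$, the first claim already gives $mH$. Otherwise $\ln(1/\delta)\le C\Lambda$, and we use shells of thickness $h=C_3w$.

Suppose the first input $x$ in $I_j$ is preceded by at most $\sigma_n^2/(16\epsilon^2)$ inputs in $Z_j$. Then $g=f_1+4\epsilon\chi_{\{x\},h}$ belongs to $\mathcal F$ by (2), satisfies (4), and has $g(x)>T$. This happens with probability at most $\delta$. Each shell therefore receives at least $\frac38\sigma_n^2/(16\epsilon^2)\gtrsim m$ evaluations in expectation, and there are at least $cH$ shells. ∎

### B. Auxiliary Results

The following is a volume form of the usual bound on the eluder dimension of a linear class [13].

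**Lemma 13.** Let $\mathcal V$ be a space of bounded functions on a set $Z$, of dimension at most $q$, and let $0<\eta<1$. Let $e_1,\dots,e_t$ be bounded by four and uniformly within $2\eta$ of $\mathcal V$ on $Z$. Suppose $x_1,\dots,x_t\in Z$ satisfy
$$|e_i(x_i)|\ge14q\eta\quad\text{and}\quad|e_i(x_j)|\le4\eta\ \text{ for all }j<i.$$
Then $t\le q\log_2(1/\eta)$.

*Proof.* Consider the symmetric convex bodies
$$B_i=\{p\in\mathcal V:\ \sup_Z|p|\le6,\ |p(x_j)|\le6\eta\text{ for all }j<i\}.$$
The approximant $p_i$ of $e_i$ lies in $B_i$ and satisfies $|p_i(x_i)|\ge12q\eta$.

Slice $B_i$ by the value of $p(x_i)$, with section volumes normalized to integrate to $\operatorname{vol}B_i$. By Brunn's theorem, the central section has the largest volume, say $S$. Thus $\operatorname{vol}B_{i+1}\le12\eta S$. The two cones over this section with apexes $\pm p_i$ give $\operatorname{vol}B_i\ge24\eta S$. The volume is therefore at least halved in every step.

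Since $B_{t+1}\supseteq\eta B_1$, we obtain $2^{-t}\ge\eta^q$. ∎
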